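\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,listings,url}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\title{Number Parsing Without Fallback: One Fraction per Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mushtak and Lemire (2023) showed that Lemire's parser for 32-bit and
64-bit floating-point numbers never calls its fallback when the decimal
significand fits in 64~bits. They reduce the claim to a computer check
through continued fractions, a theorem of Legendre and two lemmas.
We replace this reduction by a single cross-multiplication. It leaves one
fraction to check per decimal exponent, and it does not depend on how the
fraction was found. The proof remains computer-assisted, and we print the
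whole check as a 13-line script. We have not executed the script, but we
prove that its success follows from the numerical run that Mushtak and
Lemire report.
\end{abstract}

\section{Introduction}

To read a decimal number $w\times 10^q$, a parser must find the closest
binary floating-point number. The factor $2^q$ only shifts the binary
exponent, so the work lies in finding the leading bits of $w\times 5^q$.
Lemire's parser~\cite{lemire2021} obtains them from a table of 128-bit
integers $T[q]$, each approximating $5^q$ up to a power of two.
Algorithm~\ref{alg:parse} shows this step in the form studied by Mushtak
and Lemire~\cite{mushtak}. The error in $T[q]$ might carry through a long
run of 1~bits and change the result. The algorithm watches for such a run
and hands the input to a slower routine if it sees one.

\begin{algorithm}[ht]
\caption{Leading bits of $w\times 10^q$. The parameter $t$ is 73 for
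64-bit output and 102 for 32-bit output.}\label{alg:parse}
\begin{algorithmic}[1]
\Require integers $w\in[1,2^{64})$ and $q\in[-342,308]$
\State $v\gets 2^l w$, with $l$ chosen so that $2^{63}\le v<2^{64}$
\State $z\gets\lfloor T[q]\,v/2^{64}\rfloor$
\If{$z\bmod 2^t=2^t-1$ and $q\notin[-27,55]$}
  \State call the fallback
\EndIf
\State \Return $\lfloor z/2^t\rfloor$
\end{algorithmic}
\end{algorithm}

Mushtak and Lemire proved that no input reaches the fallback. We give a
simpler proof for the same table, inputs and output formats. Its
mathematical content is Lemma~\ref{lem:one}, which uses two facts: an
integer of absolute value less than one is zero, and a fraction has only
one form in lowest terms. The lemma replaces all significands by a single
candidate for each of the 651 table entries.

As in the original proof, testing the candidates is a job for a computer.
We give the complete script in \S\ref{sec:table}, and a reader who runs it
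needs no outside result. We have not run it ourselves. In
\S\ref{sec:outcome}, we show that the only numerical facts it needs are
among those already evaluated in~\cite{mushtak}. Our contribution is the
shorter argument, not a second execution of the check.

\section{Related Work}

Clinger~\cite{clinger} and Gay~\cite{gay} gave correctly rounded parsers
that settle hard inputs with large integers. To do without large integers,
one must bound a remainder $av\bmod M$ over a long range of $v$.
Adams~\cite{adams} did so for number printing with a variant of Euclid's
algorithm.

The closest work is that of Mushtak and Lemire~\cite{mushtak}, from whom we
take the formulation modulo $2^{137}$. They apply Legendre's theorem to
turn an offending significand into a convergent of $T[q]/2^{137}$. They
then derive a formula for the remainder once that convergent is reduced,
and test every convergent with denominator below $2^{64}$. Later work
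treats related questions by other searches. Lemire~\cite{lemire2023}
enumerates the successive extrema of the remainders. Cox~\cite{cox}
computes modular minima to justify a scaling operation for parsing and
printing. Ergin~\cite{ergin} counts near-boundary cases in printing with
sums of floor functions. Each of these methods needs a theorem saying that
its search misses no case. Our argument needs no such theorem.

The ingredients are classical. The cross-multiplication is the uniqueness
argument that accompanies Thue's lemma and rational
reconstruction~\cite{wang}; it also occurs as a step in proofs of
Legendre's theorem. Finding rational approximations with unverified code
and checking them afterwards is an idea used by Harrison~\cite{harrison}
for trigonometric range reduction.

\section{Nearby Fractions}

Let $M=2^{137}$ and let $a$ be a positive integer. We call an integer $v$
\emph{critical} for $a$ if
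\[
  1\le v<2^{64}\qquad\text{and}\qquad av\bmod M\ \ge\ M-2^{64}.
\]
The second condition says that $av$ falls just short of a multiple of $M$:
we have $0<nM-av\le 2^{64}$ for some integer $n$.

\begin{lemma}\label{lem:one}
Let $p$ and $u$ be integers such that
\begin{equation}\label{eq:near}
  u\ge 1,\qquad \gcd(p,u)=1,\qquad u+|au-pM|<2^{73}.
\end{equation}
If any integer is critical for $a$, then $u$ is critical for $a$.
\end{lemma}

\begin{proof}
Let $v$ be critical, with $x=nM-av\in(0,2^{64}]$, and let $r=au-pM$. Then
\[
  |nu-pv|\,M=|ux+rv|\le (u+|r|)\,2^{64}<M,
\]
so $nu=pv$. Since $\gcd(p,u)=1$, we have $v=ku$ and $n=kp$ for an integer
$k\ge 1$. Hence $1\le u<2^{64}$ and $pM-au=x/k\in(0,2^{64}]$.
\end{proof}

For example, the table entry for $q=-28$ is
$a=\lfloor 2^{193}/5^{28}\rfloor$. Take $p=2^{56}$ and $u=5^{28}$. Then
$|au-pM|<u<2^{66}$, so \eqref{eq:near} holds. As $u>2^{64}$ is too large to
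be critical, no integer is critical for this entry.

\section{Checking the Table}\label{sec:table}

Let $b$ be the number of binary digits of $d=5^{|q|}$. The table
of~\cite[Appendix~B]{lemire2021} is\footnote{For $q<-27$, Lemire's
generator computes $\lfloor 2^{b+1}y\rfloor+1$ with $y=2^{127+b}/d$ and
drops the last $b+1$ bits. The result is $\lfloor y\rfloor$, because the
fractional part of $y$ is at most $1-1/d$ and $2^{b+1}/d>2$.}
\[
T[q]=\begin{cases}
 \lfloor 2^{128-b}\,d\rfloor    & \text{if } 0\le q\le 308,\\
 \lfloor 2^{127+b}/d\rfloor+1   & \text{if } {-27}\le q<0,\\
 \lfloor 2^{127+b}/d\rfloor     & \text{if } {-342}\le q<-27.
\end{cases}
\]
The script in Fig.~\ref{fig:script} uses exact integer arithmetic.
Lines~4--7 compute $a=T[q]$. Lines~8--11 propose a fraction $p/u$. Line~12
checks \eqref{eq:near}, and line~13 checks that $u$ is not critical. The
proof below uses no property of lines~8--11, which could be replaced by a
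list of 651 fractions.

\begin{figure}[ht]
\begin{lstlisting}
from math import gcd
M = 2**137
for q in range(-342, 309):
    d = 5**abs(q)
    b = d.bit_length()
    if q >= 0: a = d * 2**128 // 2**b
    else: a = 2**(127 + b) // d + (1 if q >= -27 else 0)
    p0, u0, p, u = 1, 0, 0, 1
    while abs(a*u - p*M) >= 2**69:
        c = abs(a*u0 - p0*M) // abs(a*u - p*M)
        p0, u0, p, u = p, u, p0 + c*p, u0 + c*u
    assert u >= 1 and gcd(p, u) == 1 and u + abs(a*u - p*M) < 2**73
    assert u >= 2**64 or (a*u) % M < M - 2**64
\end{lstlisting}
\caption{The complete check in Python~3, including the table.}
\label{fig:script}
\end{figure}

\begin{theorem}[Mushtak and Lemire; computer-assisted]\label{thm:main}
For all integers $q\in[-342,308]$ and $v\in[1,2^{64})$, we have
\[
  (T[q]\,v)\bmod 2^{137}<2^{137}-2^{64}.
\]
Consequently, Algorithm~\ref{alg:parse} never calls the fallback, for either
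output format.
\end{theorem}

\begin{proof}
Both assertions in Fig.~\ref{fig:script} hold for every $q$. This is the
finite calculation in the proof (see \S\ref{sec:outcome}). By line~12,
Lemma~\ref{lem:one} applies to $a=T[q]$. By line~13, $u$ is not critical.
Thus no $v$ is critical, which is the stated inequality. In
Algorithm~\ref{alg:parse}, it gives
\[
  z\bmod 2^{73}
  =\left\lfloor\frac{(T[q]\,v)\bmod 2^{137}}{2^{64}}\right\rfloor
  <2^{73}-1.
\]
So there is a zero among the last 73~bits of $z$, and therefore among the
last 102~bits.
\end{proof}

\section{Outcome of the Script}\label{sec:outcome}

A reader who runs the script can skip this section. It explains how we know
the outcome without a new run. We first show that line~12 cannot fail.

\begin{proposition}\label{prop:search}
For every positive integer $a$, lines~8--11 terminate with integers $p,u$
that satisfy~\eqref{eq:near}.
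\end{proposition}

\begin{proof}
Write $r_0=au_0-p_0M$ and $r=au-pM$. At the start, $r_0=-M$ and $r=a$, so
\[
  p_0,u_0,p,u\ge 0,\qquad |p_0u-pu_0|=1,\qquad
  r_0r\le 0,\qquad |r_0|\ge 2^{69}.
\]
An iteration requires $|r|\ge 2^{69}$. It negates $p_0u-pu_0$ and replaces
$(r_0,r)$ by $(r,r_0+cr)$, where $c=\lfloor |r_0|/|r|\rfloor$. The number
$r_0+cr$ has absolute value $|r_0|\bmod|r|$, and it is either zero or of
the same sign as $r_0$. Thus the four properties persist and $|r|$
decreases, so the loop ends with $|r|<2^{69}$.

At that point, the second property gives $\gcd(p,u)=1$. We have $u\ge1$,
since $u=0$ would force $p=1$ and $|r|=M$. Finally,
\[
  M=|ru_0-r_0u|=|r|\,u_0+|r_0|\,u\ge 2^{69}u,
\]
so $u+|r|<2^{68}+2^{69}<2^{73}$.
\end{proof}

The script can therefore fail only at line~13, and only if $u$ is itself a
counterexample to the inequality of Theorem~\ref{thm:main}. Line~13 is
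immediate when $u\ge 2^{64}$. Otherwise, note that the numbers $c$ are the
quotients of Euclid's algorithm on $M$ and $a$, so $p/u$ is a convergent of
$T[q]/2^{137}$ with denominator below $2^{64}$. Line~13 is then one of the
inequalities evaluated directly by the script of Mushtak and
Lemire~\cite[\S4]{mushtak}, which found no violation. This numerical report
is all that we take from their proof; we use neither their lemmas nor
Legendre's theorem.

Their general criterion~\cite[Proposition~4]{mushtak} also follows, in a
sharper form. By Lemma~\ref{lem:one} and Proposition~\ref{prop:search}, a
positive integer $a$ has a critical significand if and only if the
denominator of the one convergent found by lines~8--11 is critical.

\end{document}
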